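# Proving the Exact Limit Shared by All Efficient Methods of Generating Transferable Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. argued that twelve methods for improving adversarial transferability act through one quantity, the pairwise interaction between perturbation units. Their analysis does not say what success rate any method can guarantee. We determine this rate exactly for $\ell_\infty$ attacks on networks with frozen gates, the model used in their analysis.

Suppose there are $K$ incorrect categories, and some perturbation of size $\epsilon$ fools a fraction $\alpha<1$ of an ensemble. With budget $A\epsilon$ and a bounded number of attempts, the best success rate that a polynomial-time attack can guarantee is $(\alpha-K/A^2)/(1-K/A^2)$ if $A>\sqrt{K/\alpha}$, and zero otherwise. This holds for every $K$ and does not involve the input dimension. As $K$ grows, two attempts suffice, and one attempt achieves exactly half.

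The optimal attack maximizes the sum of pairwise interactions up to a cap, instead of reducing it. The matching hardness result is a reduction from Unique Games. It comes from a theorem about arbitrary networks: in the worst case, efficient methods cannot distinguish one shared perturbation from separate perturbations that agree in their first two moments.

## 1 Introduction

A perturbation computed on one deep neural network (DNN) often fools another [3]. Black-box attacks rely on this, and a standard way to strengthen them is to seek a perturbation that fools many surrogate DNNs at once [4].

Wang et al. [2] and Zhang et al. [1] proposed a single cause behind the many heuristics for improving transfer. They measured Shapley interactions between the units of a perturbation, argued that twelve methods lower these interactions, and designed a loss that penalizes them. They also named an obstacle to transfer: different DNNs are pushed towards different incorrect categories.

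As Table 1 indicates, existing theory does not tell us whether interactions are the right thing to optimize, or what this obstacle costs. We ask three things of an answer.

*Requirement 1:* It should bound the success rate itself.

*Requirement 2:* It should cover every efficient method, including future ones.

*Requirement 3:* It should yield an attack whose guarantee no efficient method improves.

**Table 1: Guarantees for transferable attacks.** $N$ is the number of classifiers and $K$ the number of incorrect categories.

| Paper | Result |
|---|---|
| Zhang et al. [1] | Comparisons between the interactions produced by different methods. |
| Demontis et al. [6], Yao et al. [7] | Bounds on how well a given perturbation carries over to other models. |
| Perdomo and Singer [5] | The exact optimum for linear classifiers, by searching $(K+1)^N$ regions. NP-hardness of exact optimization. A convex method for $K=1$ when all classifiers can be fooled. |
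| This paper | The optimal polynomial-time success rate for every $K$ and every budget. |

**Using an ensemble to measure transferability.** Suppose some perturbation of size $1$ fools a fraction $\alpha\in(0,1)$ of an ensemble. An attacker may use size $A\ge1$ and submit a bounded number of perturbations, which we call attempts. For DNNs with frozen gates, we prove that the best success rate an efficient attacker can guarantee is

$$
s^*(\alpha,A)=\begin{cases}\dfrac{\alpha-K/A^2}{1-K/A^2},& A>\sqrt{K/\alpha},\\[2mm] 0,& A\le\sqrt{K/\alpha}.\end{cases}\tag{1}
$$

For example, take 1000 categories and $\alpha=0.9$. With 33 times the budget, no positive success rate can be guaranteed. With 45 times the budget, 80% can. The proof has three parts.

**1. Relating interactions to success in both directions.** The probability of fooling a DNN is at most the expected sum of interactions on that DNN. Conversely, suppose this sum exceeds $K/A^2$ by a fixed proportion. Then the second moments of the attack suffice to generate perturbations of size $A$ that fool the DNN, without knowledge of its gradients.

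**2. Finding a limit common to all efficient methods.** For arbitrary architectures, we show that efficient methods cannot in general enforce more than agreement of the first two moments across an ensemble. Eq. (1) follows as an upper bound.

**3. Reaching the limit with an interaction objective.** We maximize the capped sum of interactions by semidefinite programming, with no classification loss. This attains Eq. (1), and the guarantee extends to unseen targets.

**Contributions.**

- We give an exact trade-off between budget, number of categories and success rate for efficient transfer attacks.
- We show that the quantity identified in [1] yields an optimal attack when it is rewarded up to a cap.

These are worst-case statements, and we report no experiments. They neither confirm nor refute the empirical correlation in [1], which concerns interactions on a single source DNN.

## 2 Related work

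**Adversarial transferability.** The closest formulation is that of Perdomo and Singer [5], who maximize the fraction of fooled linear classifiers. Gradient alignment [6] and the complexity of an ensemble [7] have been used to explain why a perturbation transfers. Shared curvature [8] and large feature distortion [9] have been used to explain and construct universal perturbations, which anticipates the idea of maximizing a quadratic form. We know of no earlier matching bounds on the success rate.

**Interaction and second moments.** The interaction index is due to Grabisch and Roubens [10], and its expression through the Hessian is taken from [1, 2]. Lemma 1 is a Chebyshev bound of the kind studied in [11]. Rounding by clipped Gaussian vectors is standard [12, 13], but avoiding almost all clipping costs a factor of order $\sqrt{\log n}$ in dimension $n$.

We instead repeat the rounding on the clipped-off part, an idea from Blei's proof of Grothendieck's inequality [14]. Lemma 3 is an algorithmic relative of Maurey's extension of Grothendieck's theorem [15]. The new point in Theorem 1 is that this can be done with no loss in the leading constant.

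**Hardness of approximation.** Theorem 2 follows Raghavendra's method of converting a gap in a relaxation into a hardness result [18]. It uses the signed tests of Raghavendra and Steurer [19], the decoding argument of [20], and the invariance principle [22, 23]. We place the signed test in a linear layer, which allows arbitrary networks and enlarged budgets. The factor $1/2$ for one attempt is analogous to the known barrier for learning noisy halfspaces [21].

## 3 The relationship between success rates and interactions

**Attacks and success rates.** Fix an input $x\in\mathbb R^n$ with ground-truth category $y$ and incorrect categories $1,\dots,K$. A DNN $h$ is a continuous map from inputs to logits with $h_y(x)>h_k(x)$ for all $k$. A perturbation $\delta$ *fools* $h$ if $\max_k h_k(x+\delta)>h_y(x+\delta)$. Its *size* is $\|\delta\|_\infty$, in units where the reference budget is $1$. We impose no separate constraint on the pixel range.

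For an ensemble $h^1,\dots,h^N$, the *success rate* of $\delta_1,\dots,\delta_L$ is the fraction of DNNs fooled by at least one of them. Let $\mathrm{OPT}$ be the highest success rate of a single perturbation of size at most $1$.

**Assumption 1 (Frozen gates).** The logits are affine in $\delta$ for $\|\delta\|_\infty\le A$.

This is the exact form of Assumption 2 in [1]. Under it, $\delta$ fools $h$ if and only if

$$
\max_k\langle w_k,\delta\rangle>1,\qquad w_k=\frac{\nabla h_k(x)-\nabla h_y(x)}{h_y(x)-h_k(x)}.\tag{2}
$$

Algorithms receive the vectors $w_k$ as rational input. The rest of this section uses Assumption 1.

### 3.1 Interactions

For a quadratic loss with Hessian $H$, the Shapley interaction between units $a\ne b$ is $I_{ab}(\delta)=\delta_aH_{ab}\delta_b$. As in [1], the same formula defines $I_{aa}$. We take

$$H=\sum_{k=1}^K w_kw_k^T.$$

Up to scale, this is the Hessian of the cross-entropy at a confident and balanced prediction. Indeed, suppose all clean margins equal $\mu$ and each incorrect category has probability $p$. That Hessian is then $\mu^2\big(pH-p^2(\sum_kw_k)(\sum_kw_k)^T\big)$, which lies between $(1-Kp)\mu^2pH$ and $\mu^2pH$. For unequal margins, the normalization in Eq. (2) does the balancing.

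Let $\mathcal X=\{X\succeq0: X_{aa}\le1\text{ for all }a\}$ and $\|w\|_X^2=w^TXw$. A random perturbation of size at most $1$ has $X=\mathbb E[\delta\delta^T]\in\mathcal X$. Its expected sum of interactions on $h$ is

$$
\mathcal I_h(X)=\mathbb E\sum_{a,b}I_{ab}(\delta)=\sum_k\|w_k\|_X^2 .
$$

The last expression defines $\mathcal I_h(X)$ for every $X\succeq0$. It counts a direction repeatedly if several categories share it. A version without this repetition is

$$
\mathcal J_h(X)=\max\Big\{\sum_k\|w_k\|_{X_k}^2:\ X_k\succeq0,\ \sum_kX_k=X\Big\}.
$$

### 3.2 From success to interactions and back

**Lemma 1 (Success requires interactions).** Let $\delta$ be a random perturbation of size at most $A$, and let $X=\mathbb E[\delta\delta^T]$. Then $\Pr[\delta\text{ fools }h]\le\mathcal J_h(X)\le\mathcal I_h(X)$.

*Proof.* Let $X_k=\mathbb E[\delta\delta^T\mathbf 1\{k\text{ is the first maximizer in Eq. (2)}\}]$. Then $\sum_k\|w_k\|_{X_k}^2=\mathbb E(\max_k\langle w_k,\delta\rangle)^2$, which is at least the probability of fooling $h$. The second inequality holds because $X_k\preceq X$ in every split. ∎

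**Theorem 1 (Interactions can be turned into success,** proof in Appendix A**).** For every $\eta\in(0,1)$ there are $L$ and $K_0$, depending only on $\eta$, with the following properties. Let $X\in\mathcal X$.

(a) From $X$ one can sample $Y_1,\dots,Y_L\in[-1,1]^n$ such that, for every $h$ with $\mathcal I_h(X)\ge(1+\eta)K/A^2$, some $AY_l$ fools $h$ with probability at least $1-\eta$.

(b) If $K\ge K_0$, then from $X$ and $K$ one can sample a single $Y\in[-1,1]^n$ such that, for every $h$ with $\mathcal J_h(X)\ge(1+\eta)K/A^2$, one of $\pm AY$ fools $h$ with probability at least $1-\eta$.

Sampling takes time polynomial in $n$, $K$ and an upper bound on $\log(A\max_k\|w_k\|_1)$.

**Discussion on transferability.** The samplers do not use the gradients of the target. Suppose that some method, run on a random surrogate with budget $1$, fools a given target with probability $\pi$. By Lemma 1 and Theorem 1, its second moments alone give an attack that almost always fools this target, at any budget above $\sqrt{K/\pi}$.

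The interactions here are measured on the target. Lemma 1 shows that a method which makes them vanish cannot transfer at all.

## 4 Unifying all efficient transferability-boosting attacks

We use the following problem. An instance of *Unique Games* is a bipartite multigraph on $\mathcal U\cup\mathcal V$, with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\ell(u)=\pi_e(\ell(v))$.

Khot [16] conjectured that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish two cases: some labeling satisfies a $1-\zeta$ fraction of the edges, or no labeling satisfies more than a $\zeta$ fraction. A proof is given in the preprint [17].

We call a problem *hard* if, for some $\zeta>0$ and every fixed $R$, this distinguishing problem reduces to it in polynomial time. By [17], hard problems are NP-hard. Our reductions themselves do not depend on [17].

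**Definition 1.** A *pairwise-consistent attack* on $h^1,\dots,h^N$ consists of random perturbations $\Delta_1,\dots,\Delta_N$ with a common mean and a common second-moment matrix in $\mathcal X$. Each takes finitely many rational values with rational probabilities. The success rate of the attack is $\frac1N\sum_i\Pr[\Delta_i\text{ fools }h^i]$.

Each $\Delta_i$ may be tailored to its own DNN, and it respects the budget only in mean square. Yet all the $\Delta_i$ have the same expected utility and interactions under every quadratic loss. The next theorem does not use Assumption 1.

**Theorem 2 (Efficient methods cannot get past two moments,** proof in Appendix B**).** Fix $A$, $L$, $\eta>0$ and an ensemble of arbitrary DNNs. Suppose that:

- some pairwise-consistent attack has success rate greater than $\alpha$;
- any $L$ perturbations of size at most $A$ have success rate at most $s$, even if ties count as errors.

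Consider ensembles whose members are these DNNs, each preceded by a linear layer. It is hard to distinguish the case $\mathrm{OPT}\ge\alpha$ from the case in which any $L$ perturbations of size at most $A$ have success rate at most $s+\eta$.

The attacker sees the entire ensemble. The theorem therefore constrains every polynomial-time method, including ensemble versions of the twelve methods in [1]. We give three consequences, all proved in Appendix C.

**Proposition 1 (The limit on the success rate).** Fix $K\ge1$, $\alpha\in(0,1)$, $A\ge1$, $L$ and $\eta>0$. For linear classifiers with equal clean margins, it is hard to distinguish $\mathrm{OPT}\ge\alpha$ from the case in which any $L$ perturbations of size at most $A$ have success rate at most $s^*(\alpha,A)+\eta$. For $L=1$, the bound improves to $s^*(\alpha,A)/2+\eta$.

The classifiers in Proposition 1 may have very large gradients. The barrier remains, up to a factor of order $\sqrt{\log K}$, when no classifier can be fooled at size $1/2$ even by a white-box attack.

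**Proposition 2 (Bounded gradients).** Fix $K\ge4$, $A$, $L$ and $\eta>0$. For linear classifiers with all $\|w_k\|_1\le2$, it is hard to distinguish $\mathrm{OPT}\ge1-\eta$ from the case in which any $L$ perturbations of size at most $A$ have success rate at most $KLe^{-K/(32A^2)}+\eta$.

Some condition like Assumption 1 is needed for any positive guarantee.

**Proposition 3 (One switching gate).** Fix $A$, $L$ and $\eta>0$. Consider binary classifiers whose margin is an affine function plus a multiple of one ReLU unit. It is hard to distinguish $\mathrm{OPT}\ge1-\eta$ from the case in which any $L$ perturbations of size at most $A$ have success rate at most $\eta$.

## 5 Interaction objective for optimal adversarial transferability

**Interaction objective.** We solve the semidefinite program

$$
\max_{X\in\mathcal X}\ \frac1N\sum_{i=1}^N\min\{1,\mathcal I_{h^i}(X)\}\tag{3}
$$

and pass its solution to the sampler of Theorem 1(a). For one or two attempts, we replace $\mathcal I$ by $\mathcal J$ and use Theorem 1(b). This is still a semidefinite program, with one split of $X$ for each DNN. By Lemma 1, the value of either program is an upper bound on $\mathrm{OPT}$.

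Eq. (3) gives no credit for interactions above the cap. In this respect it agrees with the intuition in [1] that very large interactions on one surrogate indicate overfitting. Below the cap, interactions are rewarded.

**Theorem 3 (The interaction objective attains the limit,** proof in Appendix D**).** For $\alpha,\eta\in(0,1)$ there are $L$ and $K_0$, depending only on $\alpha$ and $\eta$, with the following property. On every ensemble satisfying Assumption 1 and $\mathrm{OPT}\ge\alpha$, the attack runs in polynomial time and outputs perturbations of size at most $A$. Its expected success rate is at least:

(a) $s^*(\alpha,A)-\eta$ with $L$ attempts, for every $K$;

(b) $s^*(\alpha,A)-\eta$ with two attempts, and $s^*(\alpha,A)/2-\eta$ with one attempt, if $K\ge K_0$.

For fixed $K,\alpha,A$, let $g_L$ be the supremum of the expected success rates that a randomized polynomial-time attack with $L$ attempts can guarantee on all such ensembles.

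**Corollary 1 (The exact law).** Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Given the NP-hardness of Unique Games [17]:

1. For every $K$, $\lim_{L\to\infty}g_L=s^*(\alpha,A)$.
2. For every $K$, $g_1>0$ if and only if $A>\sqrt{K/\alpha}$.
3. As $K\to\infty$ with $\alpha$ fixed, $g_2-s^*\to0$ and $g_1-s^*/2\to0$, uniformly in $A$.

*Proof.* Success rates can be evaluated efficiently. Repeating an attack that beats the bounds of Proposition 1 would therefore distinguish its two cases. This gives the upper bounds, and Theorem 3 gives the lower bounds. For item 2, apply Theorem 3(a) with $\eta=s^*/2$ and keep the best of the $L$ perturbations. ∎

**Unseen targets.** The guarantee does not require the target to belong to the ensemble.

**Corollary 2** (proof in Appendix D)**.** Let DNNs satisfying Assumption 1 be drawn from any distribution under which some perturbation of size at most $1$ succeeds with probability at least $\alpha$. Run the attack on $N\ge CnL\eta^{-2}\ln(2KL/\eta)$ independent surrogates, where $C$ is an absolute constant. Then the bounds of Theorem 3 hold for a fresh target, with $2\eta$ in place of $\eta$.

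Only Eq. (2) is used, so the members of the ensemble may also have different clean inputs. The results thus cover universal perturbations.

**Approximately frozen gates.** Suppose that for $\|\delta\|_\infty\le A$, linearizing each margin causes an error of at most $\tau<1$ times its clean value. Fooling then requires $\max_k\langle w_k,\delta\rangle>1-\tau$, and is implied by $\max_k\langle w_k,\delta\rangle>1+\tau$. Running the attack on $w_k/(1-\tau)$ gives Theorem 3 with $s^*\big(\alpha,A\frac{1-\tau}{1+\tau}\big)$.

## 6 Conclusion

For DNNs with frozen gates, we have determined the best success rate that an efficient $\ell_\infty$ transfer attack can guarantee. Disagreement among $K$ incorrect categories multiplies the critical budget by exactly $\sqrt K$. The capped sum of pairwise interactions is an optimal objective, and the hardness theorem behind this statement applies to arbitrary architectures.

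Our constants $L$ and $K_0$ are large. When both $K$ and the number of attempts are small, we obtain the exact critical budget but not the whole curve above it.

## References

[1] Q. Zhang, X. Wang, J. Ren, X. Cheng, S. Lin, Y. Wang, X. Zhu. Proving common mechanisms shared by twelve methods of boosting adversarial transferability. arXiv:2207.11694, 2022.

[2] X. Wang, J. Ren, S. Lin, X. Zhu, Y. Wang, Q. Zhang. A unified approach to interpreting and boosting adversarial transferability. ICLR, 2021.

[3] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[4] Y. Liu, X. Chen, C. Liu, D. Song. Delving into transferable adversarial examples and black-box attacks. ICLR, 2017.

[5] J. C. Perdomo, Y. Singer. Robust attacks against multiple classifiers. arXiv:1906.02816, 2019.

[6] A. Demontis et al. Why do adversarial attacks transfer? Explaining transferability of evasion and poisoning attacks. USENIX Security, 2019.

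[7] W. Yao, Z. Zhang, H. Tang, Y. Liu. Understanding model ensemble in transferable adversarial attack. ICML, 2025.

[8] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard, S. Soatto. Robustness of classifiers to universal perturbations: a geometric perspective. ICLR, 2018.

[9] V. Khrulkov, I. Oseledets. Art of singular vectors and universal adversarial perturbations. CVPR, 2018.

[10] M. Grabisch, M. Roubens. An axiomatic approach to the concept of interaction among players in cooperative games. Int. J. Game Theory, 1999.

[11] L. Vandenberghe, S. Boyd, K. Comanor. Generalized Chebyshev bounds via semidefinite programming. SIAM Review, 2007.

[12] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. FOCS, 2004.

[13] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

[14] R. Blei. An elementary proof of the Grothendieck inequality. Proc. AMS, 1987.

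[15] B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque 11, 1974.

[16] S. Khot. On the power of unique 2-prover 1-round games. STOC, 2002.

[17] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[18] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.

[19] P. Raghavendra, D. Steurer. Towards computing the Grothendieck constant. SODA, 2009.

[20] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput., 2007.

[21] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. SIAM J. Comput., 2009.

[22] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Ann. Math., 2010.

[23] E. Mossel. Gaussian bounds for noise correlation of functions. GAFA, 2010.

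[24] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

## A Proof that interactions can be turned into success

Throughout, $\xi$ is a standard Gaussian variable with density $\phi$.

### A.1 Two lemmas

**Lemma 2.** Let $X\in\mathcal X$, $M\ge2$ and $Z\sim\mathcal N(0,X)$. Let $C$ be obtained by clipping each coordinate of $Z$ to $[-M,M]$. One can compute $X'\in\mathcal X$ such that, for all $w$ and $t>0$,

$$
\Pr\big[|\langle w,Z-C\rangle|\ge t\big]\le e^{-M^2/2}\,\|w\|_{X'}^2/t^2.\tag{4}
$$

*Proof.* Since $X_{aa}\le1$,

$$
\mathbb E(Z_a-C_a)^2\le2\int_0^\infty t^2\phi(M+t)\,dt\le\frac{4\phi(0)}{M^3}e^{-M^2/2}\le\frac15e^{-M^2/2}.
$$

Thus $G=e^{M^2/2}\,\mathbb E[(Z-C)(Z-C)^T]$ has diagonal entries at most $1/5$. Its entries are two-dimensional Gaussian integrals. Compute them symmetrically to within $1/(4n)$ and add a quarter of the identity. The result $X'$ lies in $\mathcal X$ and satisfies $X'\succeq G$. Chebyshev's inequality gives Eq. (4). ∎

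**Lemma 3.** For each $\gamma\in(0,1)$ there is $\theta(\gamma)\in(0,1)$ with the following property. From $X\in\mathcal X$ one can sample $V\in[-1,1]^n$ such that, for every $b\in\mathbb R$ and every $w$ with $\|w\|_X>0$,

$$
\Pr\big[|b+\langle w,V\rangle|\le\theta(\gamma)\|w\|_X\big]\le\gamma .
$$

*Proof.* Put $\kappa=\gamma/3$, define $M$ by $64e^{-M^2/2}=\kappa^3$, and let $\theta=\kappa^2/(4M)$. Set $X^{(0)}=X$, and obtain $X^{(l+1)}$ from $X^{(l)}$ by Lemma 2.

Independently draw $Z_l\sim\mathcal N(0,X^{(l)})$ and $\lambda_l$ uniform on $[-1,1]$. Let $C_l$ be the clipped version of $Z_l$, and set

$$
V=\sum_{l\ge0}2^{-l-1}\lambda_lC_l/M\in[-1,1]^n .
$$

Write $\sigma_l=\|w\|_{X^{(l)}}$. These numbers are at most $\|w\|_1$, so there is a first $l$ with $\sigma_{l+1}\le4\sigma_l$. For this $l$, we have $\sigma_l\ge4^l\sigma_0$.

The bound on the Gaussian density gives $\Pr[|\langle w,Z_l\rangle|\le\kappa\sigma_l]\le\kappa$. Eq. (4) gives $\Pr[|\langle w,Z_l-C_l\rangle|\ge\kappa\sigma_l/2]\le\kappa$. Outside these two events, the coefficient of $\lambda_l$ in $\langle w,V\rangle$ has absolute value at least

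$$
\frac{2^{-l-1}\kappa\sigma_l}{2M}\ge\frac{\kappa\sigma_0}{4M}.
$$

Condition on everything except $\lambda_l$. The probability that $|b+\langle w,V\rangle|\le\theta\sigma_0$ is then at most $4M\theta/\kappa=\kappa$. The three failure probabilities sum to $\gamma$. ∎

Below, we invoke the bound of Lemma 3 only when $\sigma_0\ge1/A$. The index $l$ in its proof is then at most $\log_4(A\|w\|_1)$. The series can be cut off there, which gives the running time in Theorem 1.

### A.2 Proof of Theorem 1(a)

Define $\tau>0$ by $(1-2\tau)\sqrt{1+\eta}=1$, and let $\theta=\theta(1/2)$. Choose $M\ge2$ so large that

$$
c=\Pr\big[|\xi|>(1-\tau)M\big]-\frac{e^{-M^2/2}}{(\theta\tau M)^2}>0 .
$$

This is possible because the first term is $e^{-(1-\tau)^2M^2/2-O(\ln M)}$. Take $C$ and $X'$ from Lemma 2, and take $V$ from Lemma 3 applied to $X'$. One round outputs the four vectors $\pm C/M$ and $\pm V$.

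By hypothesis, some $w=w_k$ has $\sigma=\|w\|_X\ge\sqrt{1+\eta}/A$. There are two cases.

- If $\|w\|_{X'}\le\sigma/\theta$, apply Eq. (4) with $t=\tau M\sigma$. With probability at least $c$, we get $|\langle w,C/M\rangle|>(1-2\tau)\sigma\ge1/A$.
- If $\|w\|_{X'}>\sigma/\theta$, Lemma 3 gives $|\langle w,V\rangle|>\sigma>1/A$ with probability at least $1/2$.

Hence $\lceil\ln(1/\eta)/\min\{c,1/2\}\rceil$ independent rounds suffice. ∎

### A.3 Proof of Theorem 1(b)

Define $\tau>0$ by $(1-5\tau)\sqrt{1+\eta}=1$, and put $M=\sqrt{2\ln K}$. Take $Z,C,X'$ from Lemma 2. Independently, take $V$ from Lemma 3 applied to $X'$ with $\gamma=\eta$, and let $\Lambda=M^U$ with $U$ uniform on $[1/4,1/2]$. Output

$$
Y=\frac{C+\Lambda V}{M+\sqrt M}\in[-1,1]^n .
$$

Let $\sigma=\sqrt{\mathcal J_h(X)/K}\ge\sqrt{1+\eta}/A$. All $o(1)$ terms below tend to zero as $K\to\infty$, uniformly in $X$, $h$ and $A$.

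**Step 1: before clipping.** We claim that, with probability $1-o(1)$,

$$
\max_k|\langle w_k,Z\rangle|\ge(1-2\tau)M\sigma .\tag{5}
$$

If some $\|w_k\|_X\ge M^2\sigma$, this category alone gives Eq. (5) with probability at least $1-1/M$. So assume that all $\|w_k\|_X<M^2\sigma$.

Work in $\mathbb R^n/\ker X$ with the inner product given by $X$. Let $E$ be a subspace of dimension at most $j=\lfloor K/M^6\rfloor$, with orthonormal basis $(f_i)$. Write $w_k=p_k+r_k$, where $p_k\in E$ and $r_k\perp E$. For any split $X=\sum_kX_k$, Cauchy–Schwarz gives

$$
\sum_k\|p_k\|_{X_k}^2\le\sum_k\|p_k\|_X^2\sum_i\|f_i\|_{X_k}^2\le M^4\sigma^2j .
$$

Take the optimal split. By the triangle inequality,

$$
\sigma\sqrt K\le M^2\sigma\sqrt j+\sqrt K\max_k\|r_k\|_X .
$$

So some $w_k$ is at distance at least $(1-1/M)\sigma$ from $E$. We can therefore choose $k_1,\dots,k_j$ in turn, with each $w_{k_i}$ at least this far from the span of its predecessors.

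Given the earlier ones, $\langle w_{k_i},Z\rangle$ is Gaussian with standard deviation at least $(1-1/M)\sigma$. Shifting a centered Gaussian cannot increase the probability of a symmetric interval. For large $K$, Eq. (5) thus fails with probability at most $\Pr[|\xi|\le(1-\tau)M]^j$. This is $o(1)$, because

$$
j\Pr\big[|\xi|>(1-\tau)M\big]=K^{1-(1-\tau)^2-o(1)}\to\infty .
$$

**Step 2: after clipping.** We show that, for large $K$, with probability at least $1-\eta$,

$$
\max_k|\langle w_k,C+\Lambda V\rangle|\ge(1-4\tau)M\sigma .\tag{6}
$$

First suppose that some $\|w_k\|_{X'}>M^{7/8}\sigma$. Condition on $C$ and $\Lambda$ and apply Lemma 3. With probability at least $1-\eta$, we get $|\langle w_k,C+\Lambda V\rangle|>\theta(\eta)M^{9/8}\sigma$. This implies Eq. (6) for large $K$.

Otherwise, apply Eq. (4) with $t=\tau M\sigma$ to all $K$ categories. Since $e^{-M^2/2}=1/K$, the total failure probability is at most $M^{-1/4}/\tau^2=o(1)$. Together with Eq. (5), this gives with probability $1-o(1)$ an index $k$, determined by $Z$, for which $a=\langle w_k,C\rangle$ satisfies $|a|\ge(1-3\tau)M\sigma$.

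Let $b=\langle w_k,V\rangle$. The event $|a+\Lambda b|<(1-\tau)|a|$ requires $\tau|a|<\Lambda|b|<2|a|$. Given $Z$ and $V$, this has probability at most $4\ln(2/\tau)/\ln M=o(1)$. Eq. (6) follows.

For large $K$, Eq. (6) gives $\max_k|\langle w_k,Y\rangle|>(1-5\tau)\sigma\ge1/A$. ∎

## B Proof that efficient methods cannot get past two moments

The *influence* of an argument of a function of independent variables is the expected variance when only that argument is resampled. We use the multivariate invariance principle in the following form. The published statements concern smooth $\Psi$, and the Lipschitz case follows by mollification.

**Lemma 4 ([22, 23]).** Let $\Delta,\Delta'$ be finitely supported random vectors with equal first and second moments. Fix $d$, $\gamma>0$ and a bounded Lipschitz function $\Psi:\mathbb R^q\to\mathbb R$. There is $\tau>0$ such that the following holds for every $R$. Let $Q$ be a $q$-tuple of polynomials of degree at most $d$ in $R$ vector arguments, affine in each argument, with variances at most $1$ and influences at most $\tau$. Then $\mathbb E\Psi(Q)$ changes by at most $\gamma$ when independent copies of $\Delta$ are replaced by independent copies of $\Delta'$.

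### B.1 The construction

Let $(\Delta_i)$ be the given attack, with mean $m$. Its supports are finite, and the sets of fooling perturbations are open. After multiplying by a rational number slightly below $1$, we may therefore assume $|m_a|<1$ for all $a$.

For the same reason, we can fix a rational $\rho\in(0,1)$ and a number $\zeta_0>0$ with the following property. Suppose a value $\Delta$ of $\Delta_i$ fools $h^i$. Then so does $m+\rho(\bar\Delta-m)$, for every convex combination $\bar\Delta$ of values of $\Delta_i$ that gives $\Delta$ weight at least $1-\sqrt{\zeta_0}$.

Take a Unique Games instance with $\zeta\le\zeta_0$. The new input has one unit for each triple $(v,a,\omega)\in\mathcal V\times[n]\times\{\pm1\}^R$, and the clean input is zero. A perturbation is thus a family of tables $F_{v,a}:\{\pm1\}^R\to\mathbb R$. Identify each table with its multilinear extension to $\mathbb R^R$. For $u\in\mathcal U$, average over the edges at $u$ to define

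$$
F_{u,a}(\omega)=\mathbb E_{e=(u,v)}F_{v,a}(\omega_{\pi_e(1)},\dots,\omega_{\pi_e(R)}).
$$

To draw a member of the new ensemble, choose $u$ as the endpoint of a uniform edge, choose $i\in[N]$ uniformly, and draw independent copies $\Delta^1,\dots,\Delta^R$ of $\Delta_i$. This member outputs $h^i(x+Q)$, where

$$
Q_a=F_{u,a}\big(m_a+\rho(\Delta_a^1-m_a),\dots,m_a+\rho(\Delta_a^R-m_a)\big).\tag{7}
$$

The map $F\mapsto Q$ is linear with rational coefficients. Apart from the choice of an edge, all probabilities are fixed rational numbers. Repeating members therefore gives an unweighted ensemble of polynomial size.

### B.2 A good labeling gives a transferable perturbation

Suppose $\ell$ satisfies a $1-\zeta$ fraction of the edges. Put $F_{v,a}(\omega)=\omega_{\ell(v)}$, a perturbation of size $1$. Then $Q=m+\rho(\sum_jc_j\Delta^j-m)$, where $c_j$ is the fraction of edges at $u$ with $\pi_e(\ell(v))=j$.

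By Markov's inequality, $c_{\ell(u)}\ge1-\sqrt\zeta$ with probability at least $1-\sqrt\zeta$. For such $u$, the member is fooled whenever $\Delta^{\ell(u)}$ fools $h^i$. Hence $\mathrm{OPT}\ge\alpha$ if $\zeta$ is small enough.

### B.3 Without a good labeling, every attack is limited

Suppose no labeling satisfies more than a $\zeta$ fraction of the edges. Write the attempts as $AF^1,\dots,AF^L$, with table entries in $[-1,1]$. Let $Q=(Q^l_a)\in\mathbb R^{nL}$ be given by Eq. (7). Distances below are in $\ell_\infty$. Put $\gamma=\eta/(2+2nL)$.

**Test functions.** Let $D_i$ be the closed set of perturbations that fool $h^i$ or cause a tie. By compactness, there is $r>0$ such that any $L$ points of $[-A,A]^n$ come within $2r$ of at most an $s$ fraction of the sets $D_i$. Define

$$
\Psi_i(q)=\Big(1-\min_l\operatorname{dist}(Aq^l,D_i)/r\Big)_+,\qquad \psi(t)=\min\{1,A(|t|-1)_+/r\}.
$$

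For every $q\in\mathbb R^{nL}$,

$$
\frac1N\sum_i\Psi_i(q)\le s+\sum_{l,a}\psi(q^l_a).\tag{8}
$$

Indeed, either one term of the last sum equals $1$, or every $Aq^l$ is within $r$ of $[-A,A]^n$. In the second case, at most an $s$ fraction of the $\Psi_i(q)$ are nonzero.

**Small influences.** Let $\varphi_a(t)=(t-m_a)/\sqrt{1-m_a^2}$. Expand each table with index $a$ as

$$F(\omega)=\sum_{T\subseteq[R]}\hat F(T)\prod_{j\in T}\varphi_a(\omega_j).$$

These products are orthonormal for independent signs of mean $m_a$, so $\sum_T\hat F(T)^2\le1$. Put $\operatorname{Inf}_j(F)=\sum_{T\ni j,\,|T|\le d}\hat F(T)^2$. Call $u$ *regular* if $\operatorname{Inf}_j(F^l_{u,a})\le\tau$ for all $l,a,j$. Eq. (7) becomes

$$
Q^l_a=\sum_T\rho^{|T|}\hat F^l_{u,a}(T)\prod_{j\in T}\varphi_a(\Delta_a^j).
$$

Each $\varphi_a(\Delta_a^j)$ has mean zero and variance at most $1$, because $\mathbb E(\Delta^j_a)^2\le1$. Dropping the terms with $|T|>d$ therefore changes $Q^l_a$ by at most $\rho^d$ in $L^2$. For regular $u$, the remaining polynomial has variance at most $1$ and influences at most $\tau$.

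Choose $d$ large, and then choose $\tau$ small using Lemma 4. For regular $u$, each of the following two comparisons then has error at most $\gamma$. The choices of $d$ and $\tau$ do not depend on $R$.

- In $\mathbb E\Psi_i(Q)$, replace the copies of $\Delta_i$ by copies of $\Delta_1$.
- In $\mathbb E\psi(Q^l_a)$, replace the $a$-th coordinate of $\Delta_1$ by $m_a+c(\omega-m_a)$. Here $\omega$ is a sign of mean $m_a$, and $c\in[0,1]$ is chosen to match the variance.

After the second replacement, Eq. (7) evaluates a multilinear function inside $[-1,1]^R$. Thus $|Q_a^l|\le1$ and $\psi(Q_a^l)=0$.

Since $\Psi_i(Q)=1$ whenever the member is fooled, the two comparisons and Eq. (8) bound the success rate at a regular $u$ by $s+(1+nL)\gamma=s+\eta/2$.

**Large influences are rare.** Fix $l,a$. Label each $u$ by some $j$ with $\operatorname{Inf}_j(F^l_{u,a})>\tau$, if there is one. Influences are convex in the table and at most $1$. Hence at least a $\tau/2$ fraction of the edges at such a $u$ have $\operatorname{Inf}_{\pi_e^{-1}(j)}(F^l_{v,a})\ge\tau/2$.

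Since $\sum_j\operatorname{Inf}_j\le d$, each $v$ has at most $2d/\tau$ labels of influence at least $\tau/2$. Label $v$ by a uniformly random one, and label any remaining vertices arbitrarily. At each $u$ with a large influence, this satisfies an expected fraction of at least $\tau^2/(4d)$ of the edges.

Such vertices therefore have probability at most $4d\zeta/\tau^2$. Summing over $l,a$ gives $\Pr[u\text{ is not regular}]\le4nLd\zeta/\tau^2$. For small $\zeta$ this is at most $\eta/2$, which proves Theorem 2. ∎

## C Proofs of the limits on success rates

For rational $t>0$, let $\chi_t$ equal $t$ with probability $1/(1+t^2)$, and $-1/t$ otherwise. It has mean $0$ and second moment $1$.

We specify a linear classifier by $x=0$, $h_y\equiv1$ and $h_k(\delta)=\langle w_k,\delta\rangle$. Its clean margins are equal, and they remain equal after a linear layer is added. In each proof we apply Theorem 2 with $\eta/2$.

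### C.1 Proof of Proposition 1

Choose rational numbers $B>A$ and $\beta\in[0,1]$ such that

$$
K/B^2<1,\qquad\beta\le s^*+\eta/2,\qquad\beta+(1-\beta)K/B^2>\alpha .
$$

If $K/A^2>\alpha$, take $\beta=0$ and $\max\{A^2,K\}<B^2<K/\alpha$. Otherwise $s^*+(1-s^*)K/A^2=\alpha$, so we can take $\beta$ slightly above $s^*$ and then $B$ slightly above $A$. Also fix a rational $B'\in(A,B)$.

Use $K+1$ input units and three classifiers:

- $h^0$ has $w_k=e_k/B'$ and makes up a fraction $1-\beta$ of the ensemble.
- $h^+$ and $h^-$ have all $w_k=\pm2e_{K+1}/t$, respectively. Each makes up a fraction $\beta/2$.

Let $z\in\{0,\dots,K\}$ take each nonzero value with probability $B^{-2}$. For all three classifiers, let the first $K$ coordinates of $\Delta$ be $B\mathbf 1\{z=k\}$. Let the last coordinate be an independent copy of $\chi_t$ for $h^0$ and $h^+$, and of $-\chi_t$ for $h^-$.

This attack is pairwise consistent. Its success rate is $(1-\beta)K/B^2+\beta/(1+t^2)$, which exceeds $\alpha$ for small $t$.

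No perturbation of size at most $A$ fools or ties $h^0$, and no perturbation fools or ties both $h^+$ and $h^-$. Theorem 2 therefore applies with $s=\beta$ for every $L$, and with $s=\beta/2$ for $L=1$. ∎

### C.2 Proof of Proposition 2

Let $n$ be the largest power of two with $2n\le K$, so that $n>K/4$. Let $r_1,\dots,r_n$ be the rows of a Hadamard matrix. For each $\sigma\in\{\pm1\}^n$, take a classifier whose $w_k$ run through the vectors $\pm2(\sigma\odot r_j)/n$, with repetitions if necessary.

Let $\Delta_\sigma$ be uniform on the vectors $\pm\sigma\odot r_j$. It has mean zero and identity second-moment matrix, and it always fools its classifier.

For a fixed $\delta$ of size at most $A$, Hoeffding's inequality gives $\Pr_\sigma[\langle w_k,\delta\rangle\ge1]\le e^{-n/(8A^2)}$. So Theorem 2 applies with $s=KLe^{-K/(32A^2)}$.

Here every $\Delta_\sigma$ lies in $[-1,1]^n$. Each $Q_a$ in Eq. (7) is therefore a convex combination of table entries, and the new classifiers still satisfy $\|w_k\|_1\le2$. ∎

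### C.3 Proof of Proposition 3

Use one input unit, and let $t_i=4^{-i}t$ for $i=1,\dots,N$. Give the $i$-th classifier the logit difference

$$
h_1-h_y=\delta/t_i-\tfrac12-2\operatorname{ReLU}(\delta/t_i-1)=\tfrac12-|\delta/t_i-1| .
$$

The attack $\Delta_i=\chi_{t_i}$ is pairwise consistent, with success rate at least $1/(1+t^2)$. The $i$-th classifier is fooled or tied only on $[t_i/2,3t_i/2]$, and these intervals are disjoint. Thus $s=L/N$ is valid in Theorem 2. Take $t$ small and $N\ge2L/\eta$. ∎

## D Proof that the interaction objective attains the limit

### D.1 Proof of Theorem 3

Let $t_0=K/A^2$. We may assume $t_0<\alpha$, since otherwise $s^*=0$. Put $\eta'=\eta(1-\alpha)/3$ and $t=(1+\eta')t_0\le t_0+\eta'$. If $t\ge\alpha$, then $s^*\le\eta'/(1-\alpha)<\eta$ and there is nothing to prove. So assume $t<\alpha$.

Let $\delta^*$ attain $\mathrm{OPT}$. By Lemma 1, the matrix $\delta^*\delta^{*T}$ has value at least $\mathrm{OPT}$ in Eq. (3). Solve the program to additive accuracy $\eta'$, and let $f$ be the fraction of DNNs with $\mathcal I_{h^i}(X)\ge t$. Then $\mathrm{OPT}-\eta'\le f+(1-f)t$, so

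$$
f\ge\frac{\mathrm{OPT}-\eta'-t}{1-t}\ge s^*-\frac{2\eta'}{1-\alpha}.\tag{9}
$$

Apply Theorem 1(a) with $\eta'$. The expected success rate is at least $f-\eta'\ge s^*-\eta$, which proves (a).

The same argument with $\mathcal J$ and Theorem 1(b) gives the bound for the two attempts $\pm AY$. The better of these two fools at least half as many DNNs as the pair does. This proves (b). ∎

### D.2 Proof of Corollary 2

The first inequality in Eq. (9) holds for every sample. Its right-hand side is an increasing affine function of the sample's $\mathrm{OPT}$, whose expectation is at least $\alpha$. So the bounds of Theorem 3 hold in expectation for the success rate on the sample.

The class of functions $w\mapsto\mathbf 1\{\langle w,\delta\rangle>1\}$ has VC dimension at most $n$. Lists of $L$ perturbations therefore produce at most $(eNK/n)^{nL}$ patterns of success on $N$ DNNs. By uniform convergence [24], the expected largest difference between sample and population success rates is

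$$O\Big(\sqrt{nL\ln(eNK/n)/N}\Big).$$

For the stated $N$, this is at most $\eta$. ∎
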